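# When Can Weak GenAI Unravel a Team? A Treewidth Law under Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the team model of Taitler and Ben-Porat, an almost useless Generative AI (GenAI) tool can wipe out effort. Their example relies on an exactly indifferent worker. We ask when the collapse survives independent lognormal cost shocks of size $\sigma\le1$. We assume that each worker has a bounded number of collaborators and a marginal product between two positive constants. If the collaboration network has treewidth $w$, a GenAI upgrade of size $\varepsilon$ changes the average contribution by $O(\varepsilon^{\beta})$ in expectation, where $\beta=\exp(-O(w/\sigma^2))$. For small $\sigma$, we construct teams that match this bound up to the constant in the exponential. The weakest upgrade that can unravel a team is therefore doubly exponentially small in $w/\sigma^2$. For large teams with small shares and non-negligible output from GenAI alone, the upper bound also covers the manager's optimal profit and payroll. Finally, for small $\sigma$, we show that tipping points become possible when $n$-worker subnetworks may have treewidth of order $\sigma^2\log\log n$.

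## 1 Introduction

GenAI tools improve in small steps, but a team need not respond in small steps. A worker who hands a task to the tool lowers the return to her colleagues' effort. Some of them may then do the same, until the manager no longer finds the team worth paying.

Taitler and Ben-Porat [21] capture these forces in the Managed Shared Benefit game. They show that negligible GenAI can eliminate effort and that removing a minor contributor can start a cascade. In their simulations, optimal teams tend to be nearly full or empty. However, their collapse example places a worker exactly at her point of indifference, and real costs are not so finely tuned.

With random costs, a small upgrade directly upsets only a few workers. Whether it matters then depends on how far their reactions travel. This raises two questions. Which organizations can amplify a negligible upgrade into a collapse despite the noise? And when does an optimizing manager replace workers gradually rather than all at once?

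**Our contribution** We answer both questions in terms of treewidth, which measures how far the collaboration network is from a hierarchy. Throughout, degrees are bounded, marginal products lie between positive constants, and costs carry independent lognormal shocks of size $\sigma\le1$. The upper bounds allow continuous effort, arbitrary monotone technologies, and interactions that are strong relative to the noise. The lower bounds need $\sigma$ to be below a small constant.

First, we determine the worst-case effect of an upgrade of size $\varepsilon$ on a team of treewidth $w$. Up to constant factors, the expected change in contribution per worker is
$$\varepsilon^{\exp(-\Theta(w/\sigma^2))}.$$
The same law governs the cascade caused by replacing an $\varepsilon$-fraction of the workers. The upper bound does not depend on the size of the team.

Second, we let the manager choose the team after seeing the costs. If the team is large, shares are small, and GenAI alone produces non-negligible output, then profit and payroll obey the same upper bound. Layoffs in narrow networks are thus gradual. In contrast, treewidth $O(1+\sigma^2\log\log N)$ suffices for an upgrade of size $N^{-c}$ to eliminate 99% of the profit and of the $N$ jobs, with probability 0.99.

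Third, we locate the boundary between these regimes. Suppose every $n$-worker subnetwork has treewidth at most a constant plus $A\sigma^2\log\log n$. A small $A$ rules out tipping points, and a large $A$ permits them.

### 1.1 Related Work

Our model is that of [21], with costs perturbed as in smoothed analysis [19]. It belongs to the literature on teams that work with AI [15]. Demirer et al. [4] obtain threshold effects of AI quality from the regrouping of tasks, whereas ours come from incentives. Work on multi-agent contracts [2, 5, 9] optimizes the shares, which are fixed here.

Tipping under complementarities is a classical theme [13, 17], and Elliott, Golub and Leduc [10] study it in supply networks. A standard way to exclude it is to assume weak interactions [14], which we do not. In statistical physics, Aizenman and Wehr [1] show that disorder removes jumps from equilibrium states in two dimensions. We borrow their comparison of extreme boundary conditions. With binary effort, our solution concept is instead analogous to the driven random field Ising model [6, 7].

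The closest results concern noisy circuits [11, 18, 24]. Makur, Mossel and Polyanskiy [16] show that a layered acyclic network can remember a bit only if its width is logarithmic in its depth, and that expanders attain this bound. One of our two logarithms has this origin. Our upper bound uses contraction in total variation, an idea that goes back to Dobrushin [8]. It must also handle influence in both directions, continuous effort, and a manager who adapts to the noise. Our construction realizes in a team the error correction of von Neumann and Pippenger [24, 18] and amplification in the style of Valiant [23].

## 2 Model

There are players $\mathcal N=\{1,\dots,N\}$ and a manager, called Principal, who selects a coalition $\mathcal C\subseteq\mathcal N$.

**Contributions and upgrades** A member $i$ chooses an effort $e_i\in[0,1]$ and contributes $x_i=s_i(e_i)\in[0,1]$. An excluded player is replaced by GenAI, which contributes $s_i(0)$. Each $s_i$ is continuous and nondecreasing, and already includes the free use of the available tool. An *$\varepsilon$-upgrade* replaces these functions by others of the same kind with $|s_i'(e)-s_i(e)|\le\varepsilon$ for all $i$ and $e$. Primes denote quantities after the upgrade.

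**Costs** Effort costs $Z_ic_i(e_i)$, where $c_i$ is continuous and increasing. The shocks are $Z_i=e^{\sigma\xi_i}$, with independent standard normal $\xi_i$ and $0<\sigma\le1$. Everyone observes them before acting.

**Utilities** The shared benefit $F(x)$ is a multilinear polynomial with nonnegative coefficients. Member $i$ has a fixed share $\theta_i>0$ and utility $\theta_iF(x)-Z_ic_i(e_i)$. The *payroll* is $\theta(\mathcal C)=\sum_{i\in\mathcal C}\theta_i$, and Principal receives $(1-\theta(\mathcal C))F(x)$.

**Dominant equilibrium** As in [21], the players reach the greatest pure equilibrium. Let $\mathrm{br}_i(y)$ be the largest contribution among the maximizers of $\theta_iy\,s_i(e)-c_i(e)$. It is nondecreasing in $y$. Put
$$\Gamma_i(x)=\begin{cases}\mathrm{br}_i(\partial_iF(x)/Z_i)&i\in\mathcal C,\\ s_i(0)&i\notin\mathcal C.\end{cases}$$
The equilibrium contribution vector $x(\mathcal C)$ is the greatest fixed point of the monotone map $\Gamma$ [22]. Tarski's theorem gives a *comparison principle*: if $x\le\Gamma(x)$, then $x\le x(\mathcal C)$.

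### 2.1 Structure of the collaboration

The *collaboration graph* joins two players if they appear together in a monomial of $F$.

**Definition 2.1.** A game is *$(\Delta,\Lambda)$-regular* if its collaboration graph has maximum degree at most $\Delta$, and on $[0,1]^N$ we have $F\le N$ and $1/\Lambda\le\partial_iF\le1$ for all $i$.

A *tree decomposition* assigns sets of players, called bags, to the nodes of a tree. Every edge lies in some bag, and the bags containing any one player form a nonempty subtree. A graph has *treewidth* at most $w$ if it has a decomposition with bags of size at most $w+1$. Trees have treewidth one.

### 2.2 Example

Take one player with $F(x)=x$, $s(e)=e$ and $c(e)=\theta e$. Let $s'(e)=e+\varepsilon(1-e)$. Without shocks, she exerts full effort before the upgrade and none after it. With shocks, she switches only if $1-\varepsilon<Z\le1$, which has probability $O(\varepsilon/\sigma)$. In a team of such players, a larger effect must come from spillovers.

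### 2.3 Further Notations

We write $f(\mathcal C)=F(x(\mathcal C))$, $W(\mathcal C)=(1-\theta(\mathcal C))f(\mathcal C)$ and $W^\star=\max_{\mathcal C}W(\mathcal C)$. For $B\subseteq\mathcal N$, the *boundary* $\partial B$ is the set of players in $B$ with a neighbor outside $B$.

## 3 GenAI's Effect on Effort

In this section the coalition is fixed before the shocks are drawn.

### 3.1 Narrow teams respond gradually

Our first theorem also tolerates a small set of players who violate the treewidth bound.

**Theorem 3.1.** *For all $\Delta,\Lambda\ge1$ there is a constant $C$ with the following property. Consider a $(\Delta,\Lambda)$-regular game whose graph has treewidth at most $w$, where $w\ge1$, after deleting at most $\mu N$ players. Let $\beta=\exp(-Cw/\sigma^2)$. For every coalition $\mathcal C$ and every $\varepsilon$-upgrade,*

*(a)* $\ \mathbb E\,\|x(\mathcal C)-x'(\mathcal C)\|_1\le C(\varepsilon+\mu)^\beta N$;

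*(b)* $\ \mathbb E\max_{|R|\le\varepsilon N}\|x(\mathcal C)-x(\mathcal C\setminus R)\|_1\le C(\varepsilon+\mu)^\beta N$.

In part (b), the replaced set $R$ may depend on the shocks.

Part (a) also controls the *price of generativity* $f/f'$ of [21], because $|f-f'|\le\|x-x'\|_1$. If $f'\ge\gamma N$ always holds, the expected distance of this ratio from one is at most $C(\varepsilon+\mu)^\beta/\gamma$.

### 3.2 The influence of a boundary

The main tool bounds how much the rest of the team can affect a set $B$. We state it for optimized values so that it also applies to Principal.

A *score* $\Phi$ is a multilinear polynomial with nonnegative coefficients and no constant term, whose monomials are cliques of the graph, and with $\partial_i\Phi\le1$ on $[0,1]^N$. Examples are $\sum_ix_i$ and $F-F(\mathbf 0)$. Let $\Phi_B$ consist of the monomials supported in $B$.

Let $x^{B,+}(\mathcal C)$ be the greatest fixed point of $\Gamma$ on $B$ when all contributions outside $B$ are pinned to $1$. Define $x^{B,-}(\mathcal C)$ by pinning them to $0$. Given prices $\pi_i\in\mathbb R$, put
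$$V^\pm(B)=\max_{\mathcal C\subseteq B}\Big[\Phi_B\big(x^{B,\pm}(\mathcal C)\big)-\sum_{i\in\mathcal C}\pi_i\Big],\qquad D(B)=\mathbb E\big[V^+(B)-V^-(B)\big].$$

**Proposition 3.2.** *In a $(\Delta,\Lambda)$-regular game, suppose that $B$ induces treewidth at most $w$, where $w\ge1$, and that $|\partial B|\le\nu N$ with $0<\nu\le1$. Then, for every score and all prices,*
$$D(B)\le10\,\nu^{\beta_0}N,\qquad\beta_0=\exp(-C_0w/\sigma^2)\le\tfrac12,$$
*where $C_0$ depends only on $\Delta$ and $\Lambda$.*

*Proof sketch.* Dividing the costs of the boundary players by $\Lambda$ makes up for the worst behavior outside. For a boundary of size $O(w)$, the original and discounted cost distributions overlap by $\exp(-O(w/\sigma^2))$. That fraction of the outside influence is lost. A tree decomposition lets us peel off about $\log(1/\nu)/\log(w\Delta+1)$ layers of such boundaries while discarding few players. ∎

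The argument does not need any player to be unresponsive, which is why it covers continuous effort.

### 3.3 The exponent is tight

**Theorem 3.3.** *There are constants $c,\sigma_0,\varepsilon_0>0$ such that the following holds for all integers $w\ge1$, all $\sigma\le\sigma_0$ and all $\varepsilon\le\varepsilon_0$. Some $(35,2)$-regular game of treewidth at most $w$ has an $\varepsilon$-upgrade with*
$$\mathbb E\,\|x(\mathcal N)-x'(\mathcal N)\|_1\ge\tfrac12\,\varepsilon^{\exp(-cw/\sigma^2)}N.$$
*The same bound holds for $\mathbb E\,\|x(\mathcal N)-x(\mathcal N\setminus R)\|_1$, for a fixed set $R$ of at most $\min\{w,\varepsilon N\}$ players.*

The construction uses a quadratic $F$, linear costs, and the upgrade from Section 2.2. A few hierarchies amplify the small change in the probability of quitting into a clear signal. A tree of error-correcting committees, each of size $\Theta(w)$, carries this signal to everyone else.

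Fix $\Delta\ge35$ and $\Lambda\ge2$, and let $\sigma$ be small. By the two theorems, the smallest upgrade that can move contributions by $1/4$ per player in expectation, over teams of treewidth at most $w$, has size
$$\exp\big(-\exp(\Theta(w/\sigma^2))\big).$$

## 4 The Optimal Coalition

Principal now chooses the coalition after seeing the shocks. Theorem 3.1(a) does not apply to this choice, since she could select a fragile team. Nevertheless, her profit and payroll are stable.

**Theorem 4.1.** *In the setting of Theorem 3.1, let $\gamma>0$. Suppose that $N\ge1/\varepsilon$, that $\theta_i\le(1-\gamma)/N$ for all $i$, and that $f(\emptyset),f'(\emptyset)\ge\gamma N$. Let $\mathcal C^\star$ and $\mathcal C^{\star\prime}$ be optimal before and after the upgrade. Then*
$$\frac1N\,\mathbb E|W^\star-W^{\star\prime}|+\mathbb E|\theta(\mathcal C^\star)-\theta(\mathcal C^{\star\prime})|\le C_\gamma(\varepsilon+\mu)^\beta,$$
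*where $C_\gamma$ depends only on $\Delta,\Lambda,\gamma$. This remains true if the shocks are redrawn independently after the upgrade.*

With equal shares, payroll is proportional to team size. Taking $s'=s$ in the last statement shows that the optimal payroll of a large narrow team concentrates around one value. Independent cost shocks therefore cannot split its distribution between "nearly everyone" and "nearly no one."

A little more width allows a mass layoff.

**Theorem 4.2.** *For every $\delta\in(0,1/2]$ there are $C,\sigma_0,\varepsilon_0>0$ such that the following holds for all $\sigma\le\sigma_0$ and $\varepsilon\le\varepsilon_0$. There is a $(35,2)$-regular game with equal shares and $1/\varepsilon\le N\le\varepsilon^{-C}$ in which any $n$ players induce treewidth at most*
$$C+C\sigma^2\ln\ln(n+2).$$
*It has an $\varepsilon$-upgrade such that, with probability at least $1-\delta$:*

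1. *in the full coalition, at least $(1-\delta)N$ players go from full effort to none;*
2. *every optimal coalition has at least $(1-\delta)N$ members before the upgrade and at most $\delta N$ after it;*
3. *$W^\star\ge0.4N$ and $W^{\star\prime}\le\delta W^\star$.*

*The game satisfies the share and output assumptions of Theorem 4.1 with $\gamma=\delta/10$.*

## 5 Which Networks Can Tip

A network may be narrow locally and wider at large scales. In the spirit of separation profiles [3], let $\mathcal G(w_0,A)$ be the class of $(\Delta,\Lambda)$-regular games in which any $n$ players induce treewidth at most $w_0+A\sigma^2\ln\ln(n+2)$.

**Corollary 5.1.** *Fix $\Delta\ge35$ and $\Lambda\ge2$. There are constants $A_1,A_2,\sigma_0>0$ such that:*

*(a) Let $A\le A_1$ and $w_0\ge1$. For all small $\varepsilon$, every game in $\mathcal G(w_0,A)$ satisfies the bounds of Theorem 3.1 with $(\varepsilon+\mu)^\beta$ replaced by $\exp(-c\sqrt{\ln(1/\varepsilon)})$. The same holds for Theorem 4.1 under its additional assumptions. The constant $c>0$ and the range of $\varepsilon$ depend only on $w_0,\sigma,\Delta,\Lambda$.*

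*(b) Let $A,w_0\ge A_2$ and $\sigma\le\sigma_0$. For all small $\varepsilon$, some game in $\mathcal G(w_0,A)$ collapses as in Theorem 4.2 with $\delta=0.01$.*

In case (a), no team, however large, reacts abruptly to a sufficiently small upgrade. In case (b), no upgrade is small enough to be safe for the whole class.

## 6 Discussion and Future Work

The collapse caused by weak GenAI does not require an indifferent worker. Random costs remove it from every regular class of bounded treewidth, but the protection weakens doubly exponentially as the width grows.

The results have limits. The lower bounds exhibit particular teams and do not say that every wide network is fragile. The constants in the two exponents do not match. Regularity excludes the pure product $F=\prod_ix_i$ used in the simulations of [21]. It would be useful to allow unbounded degrees or correlated shocks, and to find an efficient test for whether a given team is near a tipping point.

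## A Proofs Omitted From Section 3

### A.1 Proofs Omitted From Subsection 3.2

Both $V^\pm(B)$ and $D(B)$ are additive over the components of $B$, and $0\le D(B)\le|B|$. The values $V^\pm(B)$ depend only on the shocks in $B$.

**Lemma A.1.** *For $T\subseteq B$, let $a_T=\sum_{i\in T}\max\{0,-\pi_i\}$. Then*
$$a_T+V^-(B\setminus T)\le V^-(B)\le V^+(B)\le a_T+|T|+V^+(B\setminus T).$$

*Proof.* For every coalition, on the coordinates in $B\setminus T$,
$$x^{B\setminus T,-}\le x^{B,-}\le x^{B,+}\le x^{B\setminus T,+}.\tag{1}$$
Each inequality follows from the comparison principle. For the first, extend $x^{B\setminus T,-}$ by zeros. For the last, restrict $x^{B,+}$ to $B\setminus T$.

The monomials containing $i$ have total coefficient $\partial_i\Phi(\mathbf 1)\le1$. Hence those meeting $T$ contribute between $0$ and $|T|$. Subtract the prices and maximize over coalitions. ∎

**Lemma A.2.** *Suppose every component of $B$ has at most $k$ boundary players, and $\partial B\subseteq T\subseteq B$. Let $q=\Pr\big(|\xi_1|>\sqrt k\ln\Lambda/(2\sigma)\big)$. Then*
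$$D(B)\le(1-q)\big(|T|+D(B\setminus T)\big).$$

*Proof.* By additivity, assume that $B$ is connected. Let $h$ equal $(\ln\Lambda)/\sigma$ on $\partial B$ and zero elsewhere. Passing from $\xi$ to $\xi-h$ divides the costs of the boundary players by $\Lambda$.

Under the $-$ pinning and shocks $\xi-h$, the argument of $\mathrm{br}_i$ for $i\in\partial B$ is at least $1/Z_i$. Under the $+$ pinning and shocks $\xi$, it is at most $1/Z_i$. The other players of $B$ have the same response maps in both cases. The comparison principle, applied to each coalition, gives
$$V^+(B;\xi)\le V^-(B;\xi-h).$$
Therefore $D(B)\le\mathbb E\,V^-(B;\xi-h)-\mathbb E\,V^-(B;\xi)$.

Condition on the shocks outside $\partial B$. This fixes $V^\pm(B\setminus T)$. By Lemma A.1, as the boundary shocks vary, $V^-(B)$ stays in a fixed interval of length
$$|T|+V^+(B\setminus T)-V^-(B\setminus T).$$
The two conditional expectations differ by at most this length times the total variation distance between the laws of $\xi$ and $\xi-h$. That distance is $\Pr(|\xi_1|\le\|h\|_2/2)\le1-q$. Taking expectations completes the proof. ∎

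The next lemma is standard. Part (i) is the ancestor-closure argument of [12].

**Lemma A.3.** *Let $G$ have $n$ vertices and treewidth at most $w$.*

*(i) Every vertex set $M$ lies in a set $T$ with $|T|\le2(w+1)|M|$ such that each component of $G-T$ has at most $2(w+1)$ neighbors in $T$.*

*(ii) For $r\ge1$, one can delete at most $(w+1)n/r$ vertices so that all components have at most $r$ vertices.*

*Proof.* Root a tree decomposition.

For (i), mark one node containing each vertex of $M$, and close the marked set under lowest common ancestors. This marks at most $2|M|$ nodes. Let $T$ be the union of their bags. Each component of the unmarked part of the tree is adjacent to at most two marked nodes. A component of $G-T$ lives in one such part, and its neighbors in $T$ lie in those two bags.

For (ii), repeatedly take a lowest node whose subtree contains more than $r$ remaining vertices. Delete its bag and set aside the other vertices of that subtree. This happens at most $n/r$ times. ∎

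**Proof of Proposition 3.2.** Put $k=2(w+1)\Delta$ and $B_0=B$. Given $B_t$, apply Lemma A.3(i) to the graph on $B_t$ with $M=\partial B_t$. Call the resulting set $T_t$, and let $B_{t+1}=B_t\setminus T_t$.

Since $\partial B_t\subseteq T_t$, all outside neighbors of $B_{t+1}$ lie in $T_t$. Hence each component of $B_{t+1}$ has at most $k$ boundary players. Also $|\partial B_{t+1}|\le\Delta|T_t|\le k|\partial B_t|$, so $|T_t|\le k^{t+1}\nu N$.

Apply Lemma A.1 at $t=0$ and Lemma A.2 at $t=1,\dots,j$. This gives
$$D(B)\le\sum_{t=0}^j|T_t|+(1-q)^jN\le\big(2k^{j+1}\nu+e^{-qj}\big)N.$$
Let $m=\ln(1/\nu)/(2\ln k)$. If $m\ge1$, take $j=\lfloor m\rfloor-1$ to obtain
$$D(B)\le\big(2\sqrt\nu+e^2\nu^{q/(2\ln k)}\big)N\le10\,\nu^{q/(2\ln k)}N.$$
If $m<1$, the last expression exceeds $N$, so the bound is trivial. The Gaussian tail estimate gives $q/(2\ln k)\ge\exp(-C_0w/\sigma^2)$ for a suitable $C_0$. ∎

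### A.2 Proofs Omitted From Subsection 3.1

We first compare an arbitrary upgrade with a uniform discount on costs.

**Lemma A.4.** *Suppose $10\Lambda\Delta\sqrt\varepsilon\le1$, and put $\tau=11\Lambda\Delta\sqrt\varepsilon$. For every coalition, all shocks and all $i$,*
$$x_i'(\mathcal C;e^{-\tau}Z)\ge x_i(\mathcal C;Z)-5\sqrt\varepsilon.$$
*The same holds with the two technologies exchanged.*

*Proof.* Fix $i$ and $y>0$, and let $y'=y\exp(\sqrt\varepsilon)$. Let efforts $e$ and $e'$ attain $\mathrm{br}_i(y)$ and $\mathrm{br}'_i(y')$. Put $d=s_i(e)-s_i(e')$. Optimality of the two efforts gives
$$\theta_iy\,d\ge c_i(e)-c_i(e')\ge\theta_iy'(d-2\varepsilon).$$
Thus $d\le2\varepsilon/(1-\exp(-\sqrt\varepsilon))\le4\sqrt\varepsilon$, and $\mathrm{br}_i'(y')\ge\mathrm{br}_i(y)-5\sqrt\varepsilon$.

Let $x=x(\mathcal C;Z)$ and $\tilde x_i=\max\{0,x_i-5\sqrt\varepsilon\}$. The function $\partial_iF$ depends on at most $\Delta$ coordinates and has slope at most one in each. Hence
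$$\partial_iF(\tilde x)\ge(1-5\Lambda\Delta\sqrt\varepsilon)\,\partial_iF(x)\ge\exp(-10\Lambda\Delta\sqrt\varepsilon)\,\partial_iF(x).$$
The discount $e^{-\tau}$ covers this factor and the factor $\exp(\sqrt\varepsilon)$. So every member's upgraded response to $\tilde x$ is at least $\tilde x_i$. Excluded players satisfy $s_i'(0)\ge\tilde x_i$ as well. The comparison principle finishes the proof. ∎

**Proof of Theorem 3.1.** Put $z=\varepsilon+\mu$. Choose $C$ so large that $\beta\le\beta_0/16$ and $2^{-1/\beta}\le(\sigma/(100\Lambda\Delta w))^8$. The theorem is trivial if $z^\beta\ge1/2$. We may therefore assume $z^{1/8}\le\sigma/(100\Lambda\Delta w)$. Set
$$r=z^{-1/2},\qquad\eta=z^{\beta_0/4}\ge z^{1/8}.$$

*Step 1: Cutting the team into small pieces.* Delete the exceptional players and apply Lemma A.3(ii). Let $T$ be the set of all deleted players, and $B=\mathcal N\setminus T$. The components of $B$ have at most $r$ players. Moreover, $|T|\le3w\sqrt z\,N$, so $|\partial B|\le\Delta|T|\le z^{1/4}N$. By Proposition 3.2, for either technology, every score and all prices,
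$$|T|+D(B)\le11\eta N.\tag{2}$$

*Step 2: A uniform discount has little effect.* Write $V=V^+(\mathcal N)=V^-(\mathcal N)$. On a component $B'$ of $B$, discounting all costs by $e^{-\tau}$ changes the law of the shocks by at most $\tau\sqrt r/\sigma\le z^{1/8}$ in total variation. The value $V^+(B')$ ranges over an interval of length at most $|B'|$. So the discount changes $\mathbb E\,V^+(B)$ by at most $\eta N$. With Lemma A.1 and (2), this gives, for either technology,
$$\mathbb E\big[V(e^{-\tau}Z)-V(Z)\big]\le12\eta N.\tag{3}$$
The random variable in (3) is nonnegative. Lemma A.4 gives $V(Z)\le V'(e^{-\tau}Z)+5\sqrt\varepsilon N$. Hence $\mathbb E(V-V')_+\le17\eta N$, and by symmetry
$$\mathbb E|V-V'|\le34\eta N.\tag{4}$$

*Step 3: Contributions.* Take $\Phi=\sum_ix_i$, with prices $-2N$ on $\mathcal C$ and $2N$ elsewhere. These prices force the choice of $\mathcal C$ in every maximization. By Lemma A.4,
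$$(x_i-x_i')_+\le x_i'(e^{-\tau}Z)-x_i'(Z)+5\sqrt\varepsilon.$$
Sum over $i$, use (3), and repeat with the technologies exchanged. This proves (a), since $\eta\le z^\beta$.

For (b), the components of $B$ that meet $R$ contain at most $r\varepsilon N\le\eta N$ players. On every other component, (1) places both $x(\mathcal C)$ and $x(\mathcal C\setminus R)$ between $x^{B,-}(\mathcal C)$ and $x^{B,+}(\mathcal C)$. So, for all $R$ simultaneously, their distance is at most
$$|T|+\eta N+V^+(B)-V^-(B).$$
Now apply (2). ∎

### A.3 Proofs Omitted From Subsection 3.3

One construction serves both lower bounds. Fix $\gamma\in(0,1/10]$ and a power of two $\alpha\le2^{-10}$. Constants may depend on $\alpha$, and $\sigma,\varepsilon$ are sufficiently small in terms of $\alpha$.

**Step 1: Threshold players.** We build a graph with positive integer edge weights $J_{ij}$, degrees at most $35$, and weighted degrees at most $69$. Set
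$$F(x)=\gamma N+\frac12\sum_ix_i+\frac1{300}\sum_{\{i,j\}}J_{ij}x_ix_j.$$
Let $s_i(e)=e$, $s_i'(e)=e+\varepsilon(1-e)$, $\theta_i=\gamma/N$ and $c_i(e)=\theta_i\kappa_ie$. The game is $(35,2)$-regular.

In the dominant equilibrium, each player either *works* ($e_i=1$) or is *idle* ($e_i=0$). This equilibrium is reached by starting with all members working and letting them quit one at a time.

Let $m_i=\partial_iF(\mathbf 1)$, and let the *loss* $\ell$ of player $i$ be the total weight of her edges to idle players. Before and after the upgrade, respectively, she works if and only if
$$m_i-\frac{\ell}{300}\ge Z_i\kappa_i,\qquad(1-\varepsilon)\Big(m_i-\frac{(1-\varepsilon)\ell}{300}\Big)\ge Z_i\kappa_i.$$
The second left side is smaller than the first, by at most $\varepsilon$.

We give player $i$ *threshold* $t$ by setting $\kappa_i=m_i-(t-\frac12)/300$. She is *normal* if $|\ln Z_i|\le1/3000$. Under both technologies, a normal player quits exactly when $\ell\ge t$. Players are abnormal independently, with probability at most $p=\exp(-\Omega(1/\sigma^2))$.

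**Step 2: Gates.** A *gate* with threshold $t$ consists of a *reader* with threshold $t$ and a *writer* with threshold $35$, joined by an edge of weight $35$. The gate is *on* if its writer is idle. One gate feeds another through an edge of weight one from its writer to the other's reader. Every gate has at most $17$ inputs and $34$ outputs.

Call a gate normal if both its players are. In a normal gate, both players are idle if at least $t$ inputs are on, and both work otherwise. The first claim is immediate. For the second, neither can be the first of the two to quit: the reader's loss would be below $t$, and the writer's at most $34$. This holds whatever the abnormal gates do. A *copy gate* has one input and threshold one.

**Step 3: Relays.** A relay of order $0$ is a copy gate, and it is *sound* if it is normal. A relay of order $k+1$ starts with a copy gate. This gate feeds three chains, each made of two relays of order $k$, and the chains feed an exit gate with threshold two. The relay is sound if its entry and exit gates are normal and at least two chains consist of sound relays.

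A sound relay reproduces its input. The probability $u_k$ of being unsound satisfies $u_0\le2p$ and $u_{k+1}\le4p+12u_k^2$, so $u_k\le6p$. A relay of order $k$ is series-parallel and has at most $8^k$ gates. Every path through it visits at least $2^k$ gates.

**Step 4: Detectors.** A *detector* is a complete ternary tree of single players, with depth $d$ and edges of weight one. Its internal players have threshold two. Its root is the input of a copy gate.

Say that a player *fires* if she is idle in the dominant equilibrium of her subtree while her parent is held working. The root's parent is the reader of the copy gate. Until a player quits, her children's subtrees evolve independently. So she fires exactly when the loss from her firing children makes her quit. If the copy gate is normal, it is on exactly when the root fires, because its reader cannot quit before the root does.

Before the upgrade, the firing probability evolves from one level to the next, as in [6], by
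$$\psi(y)=\sum_{j=0}^3\binom3jy^j(1-y)^{3-j}q_j.$$
Here $q_j$ is the probability of quitting with loss $j$, so $q_0\le q_1\le p$ and $1-p\le q_2\le q_3$. After the upgrade the map is at least $\psi$.

The function $\psi$ is nondecreasing. It is within $p$ of $3y^2-2y^3$, and its derivative is within $6p$ of $6y(1-y)$. For small $p$, it therefore has these properties:

- It has a fixed point $y^*\in[0.49,0.51]$, and slope at least $1.4$ on $[0.4,0.6]$.
- For $y\le0.4$, both $\psi(y)$ and $1-\psi(1-y)$ are at most $p+0.88y$.

Choose the leaves' cost level so that $\Pr(Z_i\kappa_i>\sqrt{1-\varepsilon}\,m_i)=y^*$. A leaf then fires with probability at most $y^*-\varepsilon/6$ before the upgrade, and at least $y^*+\varepsilon/6$ after it.

Call the copy gate *good* if it is normal and the root fires after the upgrade but not before. By the two properties, there is a depth $d=O(\ln(1/\varepsilon))$ at which this has probability at least $1-\alpha^2$. We also take $d\ge\log_2(1/\varepsilon)$.

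**Step 5: Committees.** We use the following standard expansion property.

**Lemma A.5.** *Let $b\ge4/\alpha$ be a power of two. There are permutations $\varphi_1,\dots,\varphi_{17}$ of $[b]$ such that, for every $S$ with $|S|\le\alpha b$, fewer than $\alpha b/4$ indices $j$ have $\varphi_l(j)\in S$ for nine or more values of $l$.*

*Proof.* Choose independent uniform permutations and put $t=\alpha b/4$. For a fixed $S$ of size $4t$, the probability that $t$ given indices all have this property is at most $2^{17t}\alpha^{9t}$. There are at most $(e/\alpha)^{4t}(4e/\alpha)^t\le(2^{10}\alpha^{-5})^t$ choices of $S$ and the indices. The union bound gives $(2^{27}\alpha^4)^t<1$. ∎

Take a complete binary tree of height $H=2d$. A node at height $h$ holds a *committee* of $b_h$ gates. The sizes are powers of two with
$$b_0\ge4/\alpha,\qquad b_h\le b_{h+1}\le2b_h,\qquad b_h\le2(h+1)b_0.$$
The top committee consists of the copy gates of $b_H$ separate detectors.

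At height $h<H$, gate $j$ has threshold nine. Its sources are the gates $\varphi_1(j),\dots,\varphi_{17}(j)$ of the parent committee, using Lemma A.5 with $b=b_{h+1}$. Each source is connected through its own relay of order $k_h\le h/6$.

We also allow a degenerate version with all $b_h=1$ and $k_h=0$. There each committee is a copy gate with a single source, and the whole graph is a tree.

Finally, each gate at height zero feeds a *tail* of $L$ copy gates in series. The number of players outside the tails is at most
$$\sum_h2^{H-h}b_h\big(2+34\cdot2^{h/2}\big)+3^{d+1}b_H=O(2^Hb_0).$$
So, for some $L=O(1/\alpha)$, the tails contain a $(1-\alpha)$-fraction of all players. In particular, $b_0/\varepsilon\le N\le b_0\,\varepsilon^{-O(1)}$.

Say that a player *switches* if, in the full coalition, she works before the upgrade and is idle after it.

**Lemma A.6.** *There is $c_1=c_1(\alpha)>0$ such that the expected fraction of switching players is at least*
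$$(1-4\alpha)\prod_{h<H}\big(1-e^{-c_1b_h/\sigma^2}\big).$$
*The same bound holds if, instead of the upgrade, the $b_H$ writers of the top committee are replaced.*

*Proof.* Call a committee gate below the top *faulty* if it is abnormal or one of its incoming relays is unsound. These events are independent and have probability at most $104p$. Call the gate *good* if it is not faulty and a majority of its sources are good. By Steps 2–4 and induction, a good gate is off before the upgrade and on after it. It is also on when the top writers are replaced.

Call a committee good if at most an $\alpha$-fraction of its gates are not good. By Markov's inequality, the top committee is good with probability at least $1-\alpha$.

Consider a committee at height $h$ whose parent is good. By Lemma A.5, at most $\alpha b_{h+1}/4\le\alpha b_h/2$ of its gates lack a majority of good sources. So it is good unless more than $\alpha b_h/2$ of its gates are faulty. That event is independent of the shocks above it, and has probability at most
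$$2^{b_h}(104p)^{\alpha b_h/2}\le e^{-c_1b_h/\sigma^2}.$$
The same estimate holds in the degenerate version.

A tail is entirely normal with probability at least $1-2Lp\ge1-\alpha$, independently of which gates are good. All players in a normal tail attached to a good gate switch. The four factors of $1-\alpha$ come from the top committee, the good gates within a good bottom committee, the normal tails, and the share of players in tails. ∎

**Step 6: Treewidth.** Let the *skeleton* consist of the committee players, with each relay represented by an edge. Using the players of a parent and a child committee as a bag shows that the skeleton has treewidth at most $4b_H$.

Restoring a relay glues a graph of treewidth at most two along an edge. Detectors and tails are trees attached at single vertices. The whole graph therefore has treewidth at most $4b_H$.

**Proof of Theorem 3.3.** Take $\alpha=2^{-10}$, all $k_h=0$, and all $b_h=b$. If $w\ge16/\alpha$, let $b$ be the largest power of two with $4b\le w$. Otherwise use the degenerate version. In both cases the treewidth is at most $w$, and $\Omega(w)\le b\le\min\{w,\varepsilon N\}$.

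Since $H=O(\ln(1/\varepsilon))$, for small $\sigma$ the product in Lemma A.6 is at least
$$\exp\big(-2He^{-c_1b/\sigma^2}\big)\ge\varepsilon^{\exp(-cw/\sigma^2)}.$$
Each switching player's contribution falls by at least $1-\varepsilon$. Both claims follow. ∎

## B Proofs Omitted From Section 4

**Proof of Theorem 4.1.** Keep $z,r,\eta,T,B$ from the proof of Theorem 3.1. We may assume that $z$ is as small as it was there and that $\eta\le\gamma/2$, since otherwise the claim is trivial. As $N\ge1/\varepsilon$, we have $r\le\sqrt z\,N\le\eta N$. Implicit constants below may depend on $\gamma$.

*Step 1: Pricing the payroll.* Use the score $F-F(\mathbf 0)$ and prices $\pi_i=\lambda\theta_i$, for $\lambda\in[0,N/\gamma]$. Let
$$E=\sup_\lambda\Big(\max\{V(\lambda),V'(\lambda)\}-V^-(B;\lambda)\Big),$$
where $V^-(B;\lambda)$ refers to the game before the upgrade. For each $\lambda$, the expression in parentheses is nonnegative and has mean $O(\eta N)$, by Lemma A.1, (2) and (4).

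This remains true if $V'$ uses independent shocks. Indeed, $V^-(B;\lambda)$ is a sum of independent terms, one per component, each with range at most the size of its component. Its standard deviation is thus at most $\sqrt{rN}\le\eta N$.

All these values are 1-Lipschitz in $\lambda$. A grid of spacing $\sqrt\eta\,N$ therefore gives $\mathbb E\,E=O(\sqrt\eta\,N)$. Define $E'$ by exchanging the two games. It satisfies the same bound.

*Step 2: Convexity.* For $\mathcal C\subseteq B$, put
$$f^-(\mathcal C)=F(\mathbf 0)+\Phi_B(x^{B,-}(\mathcal C))\le f(\mathcal C).$$
Let $Q$ be the convex hull of the points $(1-\theta(\mathcal C),f^-(\mathcal C))$. Let $(u^*,y^*)$ maximize $uy$ on $Q$, with value $M$.

Up to translation, these points form a Minkowski sum over the components of $B$. The Shapley–Folkman lemma [20] says that a point in the convex hull of a sum of planar sets is a sum of points of their hulls, all but two of which lie in the sets themselves. Rounding those two moves $u$ by at most $2r/N$ and $y$ by at most $2r$. Hence
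$$W^\star\ge M-4r.\tag{5}$$

*Step 3: Comparing the optima.* Put $\lambda=y^*/u^*$. We have $u^*\ge\gamma$ and $M\ge f^-(\emptyset)\ge f(\emptyset)-|T|\ge\gamma N/2$. So $\gamma N/2\le\lambda\le N/\gamma$.

First-order optimality gives $y+\lambda u\le2y^*$ on $Q$. Consider any coalition in either game, with output $f$ and with $u=1-\theta(\mathcal C)$. By the definition of $E$, it satisfies $f+\lambda u\le2y^*+E$. Multiplying by $u\le1$ gives
$$uf\le M-\lambda(u-u^*)^2+E.\tag{6}$$

By (5) and (6), $W^{\star\prime}\le W^\star+4r+E$. By symmetry, $W^\star\le W^{\star\prime}+4r+E'$. Thus $\mathbb E|W^\star-W^{\star\prime}|=O(\sqrt\eta\,N)$.

Both optimal profits are at least $M-8r-E'$. By (6), both optimal coalitions satisfy $\lambda(u-u^*)^2\le E+E'+8r$. Their payrolls therefore differ by $O(\eta^{1/4})$ in expectation. Finally, $\eta^{1/4}\le z^\beta$. ∎

**Proof of Theorem 4.2.** Use the construction of Appendix A.3 with $\gamma=\delta/10$, a fixed $\alpha\le\delta^4/1000$, and $k_h=\lfloor h/6\rfloor$. Let $b_h$ be the least power of two that is at least
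$$\frac4\alpha+\frac{2\sigma^2}{c_1}\ln(h+1).$$
For small $\sigma$ these sizes are admissible, and $1/\varepsilon\le N\le\varepsilon^{-C}$.

*Treewidth.* Consider the subgraph induced by $n$ players. If $h\ge6\log_2n+6$, it contains no path through a relay entering height $h$. Its part in such a relay splits into pieces of treewidth at most two, each attached to at most one skeleton player.

Only skeleton connections up to height $6\log_2n+7$ therefore matter. By the argument of Step 6, the treewidth is at most four times the largest committee size at those heights. This is at most $C+C\sigma^2\ln\ln(n+2)$.

*Effort.* For small $\sigma$,
$$\sum_he^{-c_1b_h/\sigma^2}\le e^{-4c_1/(\alpha\sigma^2)}\sum_h(h+1)^{-2}\le\alpha.$$
By Lemma A.6, the expected fraction of players who do not switch is at most $5\alpha$. Put $\zeta=\delta^3/200$ and take $\varepsilon_0\le\zeta$. By Markov's inequality, with probability at least $1-\delta$, all but $\zeta N$ players switch. This proves item 1. We work on this event.

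*Before the upgrade.* The full coalition gives
$$W^\star\ge(1-\gamma)\big(F(\mathbf 1)-\zeta N\big)\ge F(\mathbf 1)-(\gamma+\zeta)N\ge0.4N.$$
Every coalition has $f(\mathcal C)\le F(\mathbf 1)-(N-|\mathcal C|)/2$. An optimal one therefore excludes at most $2(\gamma+\zeta)N\le\delta N$ players.

*After the upgrade.* The comparison principle gives $x'(\mathcal C)\le x'(\mathcal N)$ for every coalition. So $f'(\mathcal C)\le(\gamma+2\zeta)N\le0.2\,\delta N$, which proves item 3.

The empty coalition earns at least $\gamma N$. An optimal coalition must therefore satisfy
$$\big(1-\gamma|\mathcal C|/N\big)(\gamma+2\zeta)\ge\gamma.$$
Thus $|\mathcal C|/N\le2\zeta/\gamma^2=\delta$, which completes item 2. ∎

## C Proofs Omitted From Section 5

**Proof of Corollary 5.1.** Part (b) is Theorem 4.2 with $\delta=0.01$.

For (a), take $A_1=1/(2C)$, with $C$ from Theorem 3.1. A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. In the class $\mathcal G(w_0,A)$, any $n$ players can thus be split in this way by deleting at most $K\sqrt n$ of them, where $K$ depends only on $w_0$ and $A_1$.

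Split components repeatedly until all have at most $1/\varepsilon$ players. When a component of size $n$ is split, charge $K/\sqrt n$ to each of its players. Sizes at least halve, so each player is charged at most $4K\sqrt\varepsilon$ in total. We have therefore deleted a fraction $\mu\le4K\sqrt\varepsilon$ of the players.

The remaining graph has treewidth at most $w_0+A\sigma^2\ln\ln(1/\varepsilon+2)$. Theorems 3.1 and 4.1 apply with
$$\beta\ge e^{-Cw_0/\sigma^2}\big(\ln(1/\varepsilon+2)\big)^{-1/2}.$$
For small $\varepsilon$ we have $\varepsilon+\mu\le\varepsilon^{1/3}$, and so $(\varepsilon+\mu)^\beta\le\exp(-c\sqrt{\ln(1/\varepsilon)})$. ∎
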